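# On Partial Optimal Transport: A Short Proof of the $\widetilde{\mathcal O}(n^2/\varepsilon)$ Bound without Area Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial Optimal Transport (POT) asks for the cheapest way to move a prescribed mass between two measures on $n$ points whose totals may differ. Nguyen et al. (2024) showed that an exactly feasible plan with additive error $\varepsilon$ can be computed in $\widetilde{\mathcal O}(n^2/\varepsilon)$ work and $\widetilde{\mathcal O}(1/\varepsilon)$ parallel depth. Their proof combines a rounding algorithm with dual extrapolation, an area-convex regularizer and an inner alternating minimization. We prove the same guarantees by an elementary, self-contained argument about simpler algorithms. The rounding is one shrinking step followed by one rank-one update, and its error constant is 7 in place of 23. The solver is the classical primal-dual hybrid gradient method with fixed diagonal step sizes, and it needs $\mathcal O(\log n/\varepsilon)$ iterations. One observation replaces area convexity: the multiplier of a heavily violated constraint is already at its upper bound, so it does not move.

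## Introduction

Optimal Transport (OT) compares two measures of equal mass through their cheapest coupling. Partial Optimal Transport (POT) allows the masses to differ and fixes the amount to be moved (Caffarelli and McCann 2010; Figalli 2010). It is useful in learning tasks where part of the data should stay unmatched (Chapel, Alaya, and Gasso 2020).

Nguyen et al. (2024) pointed out that the usual reduction to OT, solved approximately by Sinkhorn, moves the wrong total mass. Their main result is that POT can nevertheless be approximated, with exact feasibility, in $\widetilde{\mathcal O}(n^2/\varepsilon)$ time. It has two parts. Their Theorem 6 rounds a point with constraint error $\delta$ to a feasible point within distance $23\delta$. Their Theorem 12 solves the resulting penalized minimax problem to duality gap $\varepsilon$ by Dual Extrapolation (DE).

The second part is the harder one. The multipliers range over a box, where the usual Euclidean analysis loses a factor $\sqrt n$. DE avoids this loss through area convexity (Sherman 2017), and its analysis imports the convergence of both an outer and an inner loop from Jambulapati, Sidford, and Tian (2019). The simplest earlier proof we know substitutes the box-simplex solver of Jambulapati and Tian (2023). That solver still needs a regularizer coupling the two players, a proof of its area convexity, and an auxiliary sequence that pays for inexact proximal steps.

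| Algorithm | Regularizer | Proximal step | Steps of cost $\mathcal O(n^2)$ |
|---|---|---|---|
| DE (Nguyen et al. 2024) | Coupled, area-convex | Inexact, inner loop | $\widetilde{\mathcal O}(1/\varepsilon)$ |
| Jambulapati and Tian (2023), then rounding | Coupled, area-convex | Inexact, auxiliary sequence | $\mathcal O(\log n/\varepsilon)$ |
| PDHG (**this paper**) | Separable | Exact, closed form | $\mathcal O(\log n/\varepsilon)$ |

*Table 1: Three routes to the $\widetilde{\mathcal O}(n^2/\varepsilon)$ bound, for bounded costs and masses.*

This leads to the question addressed here:

> *Does the $\widetilde{\mathcal O}(n^2/\varepsilon)$ bound for POT follow from a short analysis of an ordinary primal-dual method?*

It does, and the proof has three parts.

- We give a rounding algorithm with error $7\delta$ that needs no separate repair of the slack variables (Theorem 2).
- We show that the primal-dual hybrid gradient method (PDHG) solves box-simplex games with nonnegative data at rate $\mathcal O(\log N/K)$, where $N$ is the size of the simplex and $K$ is the number of iterations (Theorem 4). The proof adds two standard regret bounds. The only further ingredient is the saturation property in Lemma 3.
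- We deduce an $\varepsilon$-approximate plan, and also duality gap $\varepsilon$ for the exact minimax problem of Nguyen et al. (Theorem 5).

The theorems of Nguyen et al. name particular algorithms. We establish their rounding and complexity guarantees, under the same hypotheses, with different algorithms. We make no claim about the iterates of DE or of the other solvers in that paper. The rate itself is not new (Table 1), and no cited result is used in any proof below.

## Preliminaries

### Notation

We write $\mathbf 1$ for the all-ones vector, $\Delta_N$ for the probability simplex in $\mathbb R^N$, and $u_+=\max\{u,0\}$. Inequalities, squares, exponentials and the product $\odot$ act entrywise. For a matrix, $\|X\|_1=\sum_{i,j}|X_{ij}|$ and $\|X\|_{\max}=\max_{i,j}|X_{ij}|$, and $\operatorname{vec}(X)$ lists its entries. For $a\ge0$, put $\|y\|_a^2=\sum_i a_iy_i^2$. The map $\operatorname{clip}(u)=\min\{1,u_+\}$ is the projection onto $[0,1]$. Logarithms are natural. Arithmetic operations, comparisons and exponentials have unit cost.

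For a game $\min_x\max_y G(x,y)$, the duality gap of $(\hat x,\hat y)$ is $\max_yG(\hat x,y)-\min_xG(x,\hat y)$.

### Partial Optimal Transport

The data are marginals $r,c\in\mathbb R_+^n$, costs $C\in\mathbb R_+^{n\times n}$, and a mass $0\le s\le\min\{\|r\|_1,\|c\|_1\}$. Define
$$
\mathcal U(r,c,s)=\{X\ge0:\ X\mathbf 1\le r,\ X^\top\mathbf 1\le c,\ \|X\|_1=s\},\qquad
\mathrm{POT}(r,c,s)=\min_{X\in\mathcal U(r,c,s)}\langle C,X\rangle .
$$

**Definition 1** ($\varepsilon$-approximation). A matrix $X$ is an $\varepsilon$-approximate solution if $X\in\mathcal U(r,c,s)$ and $\langle C,X\rangle\le \mathrm{POT}(r,c,s)+\varepsilon$.

The *overload* of a matrix $X\ge0$ is
$$
V(X)=\|(X\mathbf 1-r)_+\|_1+\|(X^\top\mathbf 1-c)_+\|_1 .
$$
To state the results of Nguyen et al. in their original form, introduce slacks $p,q\in\mathbb R^n_+$ and write $x=(\operatorname{vec}(X),p,q)$. POT then minimizes $\langle d,x\rangle$ subject to $x\ge0$ and $Ax=b$, where
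$$
d=(\operatorname{vec}(C),0,0),\qquad Ax=(X\mathbf 1+p,\ X^\top\mathbf 1+q,\ \mathbf 1^\top X\mathbf 1),\qquad b=(r,c,s).
$$
Every feasible $x$ has mass $D=\|r\|_1+\|c\|_1-s$, which we assume positive (otherwise $r=c=0$). Their minimax problem is
$$
\min_{x\in\Delta_{n^2+2n}}\ \max_{w\in[-1,1]^{2n+1}}\ F(x,w):=\langle d,x\rangle+23\|C\|_{\max}\langle w,\,Ax-b/D\rangle. \tag{1}
$$

## Rounding Algorithm

We adapt the shrink-and-fill scheme of Altschuler, Weed, and Rigollet (2017). The procedure of Nguyen et al. first adjusts the slacks in order to fix target marginals of mass $s$. That stage can be omitted. It is enough to shrink the matrix until no capacity is exceeded, and then spread the missing mass in proportion to the unused capacities.

**Algorithm 1** (Rounding). *Input:* $X\in\mathbb R_+^{n\times n}$ and $r,c,s$.

1. Keeping zero entries at zero, set
$$X'_{ij}=X_{ij}\min\Big\{1,\ \frac{r_i}{(X\mathbf 1)_i},\ \frac{c_j}{(X^\top\mathbf 1)_j},\ \frac{s}{\|X\|_1}\Big\}.$$
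2. Set $p'=r-X'\mathbf 1$, $\ q'=c-X'^\top\mathbf 1$ and $\beta=s-\|X'\|_1$.
3. Output $\bar X=X'+\beta\,\dfrac{p'q'^\top}{\|p'\|_1\|q'\|_1}$, or $\bar X=X'$ if $\beta=0$.

**Theorem 2** (Guarantees for rounding). *Algorithm 1 returns $\bar X\in\mathcal U(r,c,s)$ in $\mathcal O(n^2)$ work and $\mathcal O(\log n)$ depth. Moreover:*

*(a) If $\|X\|_1=s$, then $\langle C,\bar X\rangle\le\langle C,X\rangle+\|C\|_{\max}V(X)$.*

*(b) Let $x=(\operatorname{vec}(X),p,q)\ge0$ satisfy $\|Ax-b\|_1\le\delta$. Then $\bar x=(\operatorname{vec}(\bar X),\,r-\bar X\mathbf 1,\,c-\bar X^\top\mathbf 1)$ satisfies $\bar x\ge0$, $A\bar x=b$ and $\|x-\bar x\|_1\le7\delta$.*

The proof, given in the Appendix, counts the mass removed and the mass added. Part (b) is the guarantee of Nguyen et al. (2024, Theorem 6) with a smaller constant. Our solver needs only part (a).

## Primal-Dual Hybrid Gradient (PDHG)

### Setup

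By Theorem 2(a), it suffices to minimize $\langle C,X\rangle+\|C\|_{\max}V(X)$ over nonnegative matrices of mass $s$. After an affine change of variables, both this problem and (1) take the form
$$
\min_{x\in\Delta_N}\ \max_{y\in[0,1]^m}\ G(x,y):=\langle g,x\rangle+\langle y,\,Bx-a\rangle, \tag{2}
$$
where
$$
g\in[0,1]^N,\qquad a\in\mathbb R_+^m,\qquad B\in\mathbb R_+^{m\times N},\qquad B^\top\mathbf 1\le\mathbf 1. \tag{3}
$$
We call $a_i$ the *capacity* of constraint $i$, and $(Bx)_i$ its *load*.

### Algorithmic Development

The minimizing player uses exponential weights and counts the latest loss twice. The maximizing player replies with a projected gradient step, of size $1/a_i$ in coordinate $i$. This is the Bregman PDHG method of Chambolle and Pock (2016) with diagonal step sizes.

**Algorithm 2** (PDHG for (2)). *Input:* $g,B,a$ and an integer $K\ge1$.

Set $\eta=1/8$, $y^0=0$, $\ell^0=g$ and $z^0=0$. For $k=1,\dots,K$:

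1. Let $x^k\in\Delta_N$ be proportional to $\exp\big(-\eta(z^{k-1}+\ell^{k-1})\big)$.
2. Set $y_i^k=\operatorname{clip}\big(y_i^{k-1}+(Bx^k)_i/a_i-1\big)$ if $a_i>0$, and $y_i^k=1$ if $a_i=0$.
3. Set $\ell^k=g+B^\top y^k$ and $z^k=z^{k-1}+\ell^k$.

*Output:* $\hat x=\frac1K\sum_{k=1}^K x^k$ and $\hat y=\frac1K\sum_{k=1}^K y^k$.

When $y_i$ moves, the analysis charges the minimizing player the squared move times the load. It credits the maximizing player with the squared move times the capacity. A load can be far larger than its capacity, so the two terms do not appear to cancel. The next lemma shows that in this case the move is zero.

**Lemma 3** (Saturation). *Assume (3). If $k\ge2$ and $(Bx^k)_i\ge4a_i$, then $y_i^k=y_i^{k-1}=1$.*

The reason is that loads at most double in one iteration, while a load of twice the capacity sends the multiplier to 1 in a single step.

### Computational Complexities

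**Theorem 4** (Guarantees for PDHG). *Assume (3). The output of Algorithm 2 has duality gap less than $(8\log N+1)/K$ in the game (2).*

*Proof sketch.* **Step 1** bounds the regret of the minimizing player by $8\log N+\frac18\sum_k\langle Bx^k,(y^k-y^{k-1})^2\rangle$. **Step 2** bounds the regret of the maximizing player against $y$ by $\frac12\|y\|_a^2-\frac12\sum_k\|y^k-y^{k-1}\|_a^2$. **Step 3** adds the two. By Lemma 3, the second sum absorbs every term of the first with $k\ge2$, and a best response $y$ can be chosen with $\|y\|_a^2\le1$. The full proof is in the Appendix.

Two choices of $(g,B,a)$ now give the main theorem.

**Theorem 5** (Complexity of POT). *Let $\varepsilon>0$. In both statements below, an iteration of Algorithm 2 is deterministic and takes $\mathcal O(n^2)$ work and $\mathcal O(\log n)$ depth.*

*(a) An $\varepsilon$-approximate solution of POT is obtained from*
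$$K=\big\lceil(32\log n+2)\,s\,\|C\|_{\max}/\varepsilon\big\rceil$$
*iterations and one call to Algorithm 1.*

*(b) A pair with duality gap less than $\varepsilon$ in the game (1) is obtained from*
$$K=\big\lceil138\,\big(8\log(n^2+2n)+1\big)\,\|C\|_{\max}/\varepsilon\big\rceil$$
*iterations.*

Part (b) is the guarantee of Nguyen et al. (2024, Theorem 12). In part (a), the factor $s$ records the scale of the masses. Their normalization $D=1$ gives $s\le1$. Both parts then take $\widetilde{\mathcal O}(n^2\|C\|_{\max}/\varepsilon)$ work and $\widetilde{\mathcal O}(\|C\|_{\max}/\varepsilon)$ depth. Zero entries in $r$ and $c$ are allowed, as is the balanced case $s=\|r\|_1=\|c\|_1$.

## Conclusion

The $\widetilde{\mathcal O}(n^2/\varepsilon)$ bound for POT follows from a mass count, two regret bounds and the saturation of overloaded constraints. The argument relies on the nonnegativity of the constraint matrix. It does not cover general signed box-simplex games, which the area-convex methods do. We have not studied the numerical performance of the algorithms.

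## References

- Altschuler, J.; Weed, J.; and Rigollet, P. 2017. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*.
- Blanchet, J.; Jambulapati, A.; Kent, C.; and Sidford, A. 2018. Towards optimal running times for optimal transport. arXiv:1810.07717.
- Burns, M. X.; and Liang, J. 2026. Log-averaged mirror prox for fast, large-scale optimal transport in linear space. arXiv:2511.11359.
- Caffarelli, L. A.; and McCann, R. J. 2010. Free boundaries in optimal transport and Monge-Ampère obstacle problems. *Annals of Mathematics* 171.
- Chambolle, A.; and Contreras, J. P. 2022. Accelerated Bregman primal-dual methods applied to optimal transport and Wasserstein barycenter problems. *SIAM Journal on Mathematics of Data Science* 4.
- Chambolle, A.; and Pock, T. 2016. On the ergodic convergence rates of a first-order primal-dual algorithm. *Mathematical Programming* 159.
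- Chapel, L.; Alaya, M. Z.; and Gasso, G. 2020. Partial optimal transport with applications on positive-unlabeled learning. *NeurIPS*.
- Figalli, A. 2010. The optimal partial transport problem. *Archive for Rational Mechanics and Analysis* 195.
- Jambulapati, A.; Sidford, A.; and Tian, K. 2019. A direct $\widetilde O(1/\varepsilon)$ iteration parallel algorithm for optimal transport. *NeurIPS*.
- Jambulapati, A.; and Tian, K. 2023. Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627.
- Li, G.; Chen, Y.; Huang, Y.; Chi, Y.; Poor, H. V.; and Chen, Y. 2023. Fast computation of optimal transport via entropy-regularized extragradient methods. arXiv:2301.13006.
- Nguyen, A. D.; Nguyen, T. D.; Nguyen, Q. M.; Nguyen, H. H.; Nguyen, L. M.; and Toh, K.-C. 2024. On partial optimal transport: revising the infeasibility of Sinkhorn and efficient gradient methods. *AAAI*. Theorem numbers refer to arXiv:2312.13970.
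- Phatak, A.; Raghvendra, S.; Tripathy, C.; and Zhang, K. 2023. Computing all optimal partial transports. *ICLR*.
- Pock, T.; and Chambolle, A. 2011. Diagonal preconditioning for first order primal-dual algorithms in convex optimization. *ICCV*.
- Quanrud, K. 2019. Approximating optimal transport with linear programs. *SOSA*.
- Rakhlin, A.; and Sridharan, K. 2013a. Online learning with predictable sequences. *COLT*.
- Rakhlin, A.; and Sridharan, K. 2013b. Optimization, learning, and games with predictable sequences. *NeurIPS*.
- Sherman, J. 2017. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*.
- Syrgkanis, V.; Agarwal, A.; Luo, H.; and Schapire, R. E. 2015. Fast convergence of regularized learning in games. *NeurIPS*.
- Truong, N. T.; Pham, Q. P.; Nguyen, Q.; Luong, D.; and Tran, M. 2026. Accelerated Sinkhorn algorithms for partial optimal transport. arXiv:2601.17196.
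- Wang, J.-K.; and Abernethy, J. 2018. Acceleration through optimistic no-regret dynamics. *NeurIPS*.

# Appendix

## Additional Related Literature

The closest algorithm to ours is that of Li et al. (2023). They reach $\widetilde{\mathcal O}(n^2/\varepsilon)$ for balanced OT without area convexity, and they already use clipped multipliers and step sizes inversely proportional to the marginals. Their method is an entropy-regularized extragradient scheme. Its analysis follows the trajectories of the multipliers, uses parameters tuned to $n$ and $\varepsilon$, and incurs further logarithmic factors. For the unregularized variant, Burns and Liang (2026) obtain an ergodic $\mathcal O(1/K)$ rate on the condition that an accumulated Bregman error stays bounded. Lemma 3 controls the corresponding error for Algorithm 2 unconditionally. We know of no earlier proof that uses saturation in this way.

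The remaining ingredients are known. Step 1 below is the local-norm bound for optimistic exponential weights (Rakhlin and Sridharan 2013a). Cancelling the movement terms of two players is the method of Rakhlin and Sridharan (2013b) and Syrgkanis et al. (2015). Wang and Abernethy (2018) use it with one player moving second, as we do. Diagonal steps for PDHG go back to Pock and Chambolle (2011), and Chambolle and Contreras (2022) obtain $\widetilde{\mathcal O}(n^{2.5}/\varepsilon)$ for OT with Bregman PDHG. Load-weighted squares and the multiplicative stability of exponential weights both appear in Sherman (2017). The passage from rounding to an exact penalty follows Jambulapati, Sidford, and Tian (2019).

Other approaches to fast OT call packing or matrix-scaling solvers (Blanchet et al. 2018; Quanrud 2019). For POT, Phatak et al. (2023) give a combinatorial $\mathcal O(n^2/\varepsilon+n/\varepsilon^2)$ bound. Truong et al. (2026) combine the rounding of Nguyen et al. with an accelerated Sinkhorn method of complexity $\widetilde{\mathcal O}(n^{7/3}/\varepsilon^{5/3})$.

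## Rounding Algorithm

### Proof of Theorem 2 (Guarantees for Rounding)

The algorithm uses a constant number of entrywise operations and row or column sums, which gives the work and depth bounds.

Its first step ensures $X'\mathbf 1\le r$, $X'^\top\mathbf 1\le c$ and $\|X'\|_1\le s$, so $p',q',\beta\ge0$. If $\beta=0$, then $X'$ is feasible. Otherwise $\|p'\|_1=\|r\|_1-\|X'\|_1\ge\beta>0$, and likewise $\|q'\|_1\ge\beta$. The added matrix is then nonnegative, with mass $\beta$, row sums $\beta p'/\|p'\|_1\le p'$ and column sums $\beta q'/\|q'\|_1\le q'$. Hence $\bar X\in\mathcal U(r,c,s)$.

Let $\mu=\|X\|_1$, and let $\alpha=\mu-\|X'\|_1$ be the mass removed. Apply
$$1-\min\{1,u,v,w\}\le(1-u)_++(1-v)_++(1-w)_+$$
to each shrinking factor, multiply by $X_{ij}$, and sum. This gives
$$
\alpha\le V(X)+(\mu-s)_+,\qquad\text{and so}\qquad \beta=\alpha+s-\mu\le V(X)+(s-\mu)_+ . \tag{4}
$$

(a) Removing mass does not increase the cost. The added mass costs at most $\|C\|_{\max}\beta$, and $\beta\le V(X)$ when $\mu=s$.

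(b) Since $p,q\ge0$, we have $V(X)+|\mu-s|\le\|Ax-b\|_1\le\delta$. By (4), $\|X-\bar X\|_1\le\alpha+\beta\le2\delta$. The new slack $\bar p=r-\bar X\mathbf 1$ satisfies
$$\|p-\bar p\|_1\le\|X\mathbf 1+p-r\|_1+\|X-\bar X\|_1,$$
and the same holds for the column slack. Therefore $\|x-\bar x\|_1\le\delta+3\|X-\bar X\|_1\le7\delta$. The conditions $\bar x\ge0$ and $A\bar x=b$ restate the feasibility of $\bar X$. ∎

## PDHG

### Proof of Lemma 3 (Saturation)

For $k\ge2$, the vector $x^k$ is proportional to $x^{k-1}\odot e^{-\eta h}$, where by (3)
$$h=2\ell^{k-1}-\ell^{k-2}=g+B^\top(2y^{k-1}-y^{k-2})\in[-1,3]^N .$$
Thus $x^k\le e^{4\eta}x^{k-1}\le2x^{k-1}$. As $B\ge0$, the hypothesis implies that $(Bx^{k-1})_i$ and $(Bx^k)_i$ are both at least $2a_i$. The update of $y_i$ therefore returns 1 at both iterations. ∎

### Proof of Theorem 4 (Guarantees for PDHG)

Fix $x\in\Delta_N$ and $y\in[0,1]^m$, and put $v^k=y^k-y^{k-1}$. Then $\ell^k-\ell^{k-1}=B^\top v^k\in[-1,1]^N$.

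**Step 1: Regret of the minimizing player.** Let $W_k=\sum_je^{-\eta z_j^k}$. By the definition of $x^k$,
$$
\log\frac{W_k}{W_{k-1}}=\log\big\langle x^k,e^{-\eta(\ell^k-\ell^{k-1})}\big\rangle-\log\big\langle x^k,e^{\eta\ell^{k-1}}\big\rangle .
$$
Bound the first logarithm using $e^{-u}\le1-u+u^2$ for $|u|\le1$, followed by $\log t\le t-1$. The second is at least $\eta\langle x^k,\ell^{k-1}\rangle$ by Jensen's inequality. Hence
$$
\log\frac{W_k}{W_{k-1}}\le-\eta\langle x^k,\ell^k\rangle+\eta^2\big\langle x^k,(B^\top v^k)^2\big\rangle .
$$
The column sums of $B$ are at most 1, so Cauchy–Schwarz gives $(B^\top v^k)^2\le B^\top (v^k)^2$. Also $W_0=N$ and $\log W_K\ge-\eta\min_jz_j^K\ge-\eta\sum_k\langle x,\ell^k\rangle$. Summing over $k$ and dividing by $\eta=1/8$ yields
$$
\sum_{k=1}^K\langle x^k-x,\ell^k\rangle\le8\log N+\frac18\sum_{k=1}^K\big\langle Bx^k,(v^k)^2\big\rangle. \tag{5}
$$

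**Step 2: Regret of the maximizing player.** For every $i$,
$$
(y_i-y_i^k)\big((Bx^k)_i-a_i\big)\le a_i(y_i-y_i^k)\,v_i^k .
$$
If $a_i>0$, this is $a_i$ times the projection inequality $(y_i-\operatorname{clip}u)(u-\operatorname{clip}u)\le0$ at $u=y_i^{k-1}+(Bx^k)_i/a_i-1$. If $a_i=0$, then $y_i^k=1$, so the left side is at most 0. Moreover,
$$2(y_i-y_i^k)\,v_i^k=(y_i-y_i^{k-1})^2-(y_i-y_i^k)^2-(v_i^k)^2 .$$
Summing over $i$ and $k$, with $y^0=0$, gives
$$
\sum_{k=1}^K\langle y-y^k,Bx^k-a\rangle\le\frac12\|y\|_a^2-\frac12\sum_{k=1}^K\|v^k\|_a^2. \tag{6}
$$

**Step 3: Cancellation.** For $k\ge2$, Lemma 3 shows that $v_i^k=0$ unless $(Bx^k)_i<4a_i$. Therefore
$$\tfrac18\big\langle Bx^k,(v^k)^2\big\rangle\le\tfrac12\|v^k\|_a^2 .$$
For $k=1$, the left side is at most $\frac18\|Bx^1\|_1\le\frac18$. The left sides of (5) and (6) add up to $\sum_k\big(G(x^k,y)-G(x,y^k)\big)$, and $G$ is affine in each argument. It follows that
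$$
K\big(G(\hat x,y)-G(x,\hat y)\big)\le8\log N+\tfrac18+\tfrac12\|y\|_a^2 .
$$
Choose $x$ to minimize $G(\cdot,\hat y)$. Choose $y$ to be the indicator of $\{i:(B\hat x)_i>a_i\}$, which maximizes $G(\hat x,\cdot)$. Then $\|y\|_a^2\le\|B\hat x\|_1\le1$, so the gap is at most $(8\log N+5/8)/K$. ∎

### Proof of Theorem 5 (Complexity of POT)

In both parts, $N$, $m$ and the number of nonzero entries of $B$ will be $\mathcal O(n^2)$. An iteration consists of one product with $B$, one with $B^\top$, a normalization and entrywise operations. This gives the stated work and depth.

(a) If $s=0$ or $C=0$, every feasible plan is optimal, and rounding the zero matrix suffices. Otherwise identify $x\in\Delta_{n^2}$ with the matrix $X$ given by $\operatorname{vec}(X)=sx$, and set
$$
g=\frac{\operatorname{vec}(C)}{2\|C\|_{\max}},\qquad Bx=\frac{(X\mathbf 1,\ X^\top\mathbf 1)}{2s},\qquad a=\frac{(r,c)}{2s}.
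$$
Each column of $B$ has exactly two nonzero entries, both $1/2$, so (3) holds. We have
$$
2s\|C\|_{\max}\,G(x,y)=\langle C,X\rangle+\|C\|_{\max}\big\langle y,\ (X\mathbf 1-r,\ X^\top\mathbf 1-c)\big\rangle .
$$
The maximum of the right side over $y$ is $\langle C,X\rangle+\|C\|_{\max}V(X)$. At an optimal plan, the right side is at most $\mathrm{POT}(r,c,s)$ for every $y$, and in particular for $\hat y$. Let $\hat X$ correspond to $\hat x$, and let $\bar X$ be its rounding. Theorems 2 and 4 give $\bar X\in\mathcal U(r,c,s)$ and
$$
\langle C,\bar X\rangle\le\langle C,\hat X\rangle+\|C\|_{\max}V(\hat X)\le\mathrm{POT}(r,c,s)+\frac{2s\|C\|_{\max}(16\log n+1)}{K}\le\mathrm{POT}(r,c,s)+\varepsilon .
$$

(b) If $C=0$, then $F=0$ and any pair suffices. Otherwise put $\lambda=23\|C\|_{\max}$ and
$$
g=\frac{d}{6\lambda}+\frac{3\cdot\mathbf 1-A^\top\mathbf 1}{6},\qquad B=\frac A3,\qquad a=\frac b{3D}.
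$$
The matrix $A$ is nonnegative, with column sums 3 on the entries of $X$ and 1 on the slacks. The corresponding entries of $g$ are $C_{ij}/(6\lambda)$ and $1/3$, so (3) holds. For $x\in\Delta_{n^2+2n}$,
$$
F(x,2y-\mathbf 1)=6\lambda\,G(x,y)+\lambda\big(\|b\|_1/D-3\big).
$$
The last term is constant, and $y\mapsto2y-\mathbf 1$ maps $[0,1]^{2n+1}$ onto $[-1,1]^{2n+1}$. By Theorem 4, the duality gap of $(\hat x,2\hat y-\mathbf 1)$ in (1) is less than
$$138\|C\|_{\max}\,\frac{8\log(n^2+2n)+1}{K}\le\varepsilon. \qquad ∎$$
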